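# Batch Data Deletion at the Cost of Reading the Batch

Claude

*Autonomous unpublished manuscript*

## Abstract

A trained model must sometimes forget part of its training set. For linear regression on $n$ points in dimension $d$, Izzo, Smart, Chaudhuri and Zou compute a projection of the parameter change caused by deleting $k$ points, in time $O(k^2d)$. We compute the whole change, to any inverse-polynomial relative error, in time $O(kd)$ for $k\le d^{4/5-c}$. Precomputation takes $O(nd^2)$ time and $O(nd)$ space. The guarantee holds for arbitrary data and for all requests simultaneously, and the running time depends neither on $n$ nor on the size of the deleted outliers. Under the OMv hypothesis, this time cannot be improved by a polynomial factor. For logistic regression we obtain the whole Newton step at the same cost, and we show under the Orthogonal Vectors hypothesis that the retrained model itself is out of reach.

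## 1 Introduction

Training records are withdrawn for many reasons: their owners revoke consent, or the records turn out to be corrupted. The model should then be replaced by the one that would have been learned without them. Retraining does this, but it needs a pass over the dataset for each request.

Izzo et al. (2021) studied a setting in which some work is done in advance and a batch of $k$ points must then be deleted quickly. Their main theorem says that the *projective residual update* (PRU) computes, in time $O(k^2d)$, the projection of the true parameter change onto the span of the deleted feature vectors. The projection can lose most of the change. In their dense linear experiments, 88–92% of the distance to the retrained model remains.

That loss can already be avoided with the classical Woodbury formula, which is therefore the benchmark to beat. The formula needs a $k\times k$ block of the hat matrix. One can store all $n^2$ entries of that matrix, or compute the block on request at the price of $k^2$ inner products. Additive methods avoid both costs and run in time $O(kd)$, but they ignore interactions among the deleted points.

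We show that linear storage, $O(kd)$ time and high accuracy can be had together. The block is never formed. We precondition it with the residuals obtained by fitting the model to pure noise.

**Summary of contributions.**

- The *sketched residual update* (SRU) recovers the retrained linear model to inverse-polynomial relative error in time $O(kd)$ for $k\le d^{4/5-c}$, using $O(nd)$ storage. For every $k=d^\gamma$ with $0<\gamma<1$, it is polynomially faster than the best previous method we know of with this storage and accuracy.
- The SRU is optimal in this range: up to subpolynomial factors under the OMv hypothesis, and unconditionally within a class of updates containing the PRU and influence functions.
- For logistic regression, the SRU computes the unprojected Newton step. In contrast, always getting even 1% closer to the retrained logistic model requires time $n^{1-o(1)}$ under the Orthogonal Vectors hypothesis.

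## 2 Notation and Problem Setup

We assume $n\ge d\ge2$.

- $X\in\mathbb R^{n\times d}$ has rows $x_i^\top$, the responses are $y_i$, and $\lambda\ge0$ is fixed. We assume $A=X^\top X+\lambda I\succ0$.
- For $S\subseteq[n]$, let $L^{\setminus S}(\theta)=\frac12\sum_{i\notin S}(x_i^\top\theta-y_i)^2+\frac\lambda2\|\theta\|_2^2$. Its minimizer is $\theta^{\setminus S}$, and $\theta^{\rm full}=\theta^{\setminus\emptyset}$.
- The residuals are $r_i=x_i^\top\theta^{\rm full}-y_i$. We put $Z=XA^{-1}$. The hat matrix is $H=XZ^\top$, and $M=I-H$.
- $X_S$, $Z_S$ and $r_S$ consist of the rows indexed by $S$. $H_S$ and $M_S$ are principal submatrices.
- $A_{-S}=A-X_S^\top X_S$ is the Hessian of $L^{\setminus S}$, and $\|v\|_S^2=v^\top A_{-S}v$.
- A *request* is a set $S$ of size $1\le k\le d$ with $A_{-S}\succ0$. The last condition says that $\theta^{\setminus S}$ is unique.

An answer $\hat\theta$ is *$\varepsilon$-accurate* if
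$$\|\hat\theta-\theta^{\setminus S}\|_S\le\varepsilon\,\|\theta^{\rm full}-\theta^{\setminus S}\|_S .$$
Equivalently, its excess loss on the retained data is at most $\varepsilon^2$ times that of $\theta^{\rm full}$. Euclidean error is treated in Section 5.

As in Izzo et al., we count exact arithmetic operations and charge precomputation separately. A random sample costs one operation. We write $\omega\in(2,3]$ for any fixed number such that $k\times k$ matrices can be multiplied in time $O(k^\omega)$. Positive definite matrices can then be inverted in the same time. Schoolbook multiplication gives $\omega=3$, and every $\omega>9/4$ is allowed (OpenAI, 2026).

## 3 Methods

The existing approaches are best compared through the Woodbury identities (Cook and Weisberg, 1982; Hager, 1989). For every request, $0\prec M_S\preceq I$ and
$$A_{-S}Z_S^\top=X_S^\top M_S,\qquad A_{-S}^{-1}=A^{-1}+Z_S^\top M_S^{-1}Z_S,\qquad M_S^{-1}=I+X_SA_{-S}^{-1}X_S^\top. \tag{1}$$
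Since $\nabla L^{\setminus S}(\theta^{\rm full})=-X_S^\top r_S$, the true change is
$$\Delta:=\theta^{\setminus S}-\theta^{\rm full}=A_{-S}^{-1}X_S^\top r_S=Z_S^\top M_S^{-1}r_S. \tag{2}$$

**Exact downdating.** With $X$ and $Z$ stored, the bottleneck in (2) is the product $H_S=X_SZ_S^\top$. It costs $O(k^2d)$ by the schoolbook method. For $k=d^\gamma$, the rectangular multiplication bound of Uznański (2026) lowers this to $d^{1+\gamma+\gamma^2/4+o(1)}$. Storing $H$ removes the product but needs $n^2$ space. Conjugate gradients on $M_S$ cost $O(kd)$ per step, but $M_S$ can be arbitrarily ill conditioned and $k$ steps may be needed.

**Additive methods.** Influence functions (Koh and Liang, 2017) replace $M_S$ in (2) by $I$. Rescaled influence functions (Rubinstein and Hopkins, 2025) replace it by its diagonal. The guarantee for the latter assumes that distinct points are incoherent.

**Projective residual update.** The PRU returns $\theta^{\rm full}+\operatorname{proj}_{\operatorname{span}\{x_i:i\in S\}}\Delta$. As published it reads a stored hat matrix, but it can rebuild $H_S$ from $Z$ within its time bound, and Table 1 credits it with this.

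*Table 1. Orders of growth for $k=d^\gamma$, $0<\gamma<1$. Here $b$ is any constant.*

| Method | Storage | Time per request | Output |
|---|---|---|---|
| PRU | $nd$ | $k^2d$ | projection of $\Delta$ |
| Additive | $nd$ | $kd$ | interactions ignored |
| Downdating, $H$ stored | $n^2$ | $kd+k^\omega$ | exact |
| Downdating | $nd$ | $kd\cdot d^{\gamma^2/4+o(1)}$ | exact |
| **SRU**, $\gamma<4/5$ | $nd$ | $kd$ | $d^{-b}$-accurate |
| **SRU**, $\gamma\ge4/5$ | $nd$ | $k^{9/4+o(1)}$ | $d^{-b}$-accurate |

The last row also improves on linear-space downdating, because $1+\gamma+\gamma^2/4-9\gamma/4=(1-\gamma)(4-\gamma)/4>0$.

## 4 The Sketched Residual Update

Applying $H_S=X_SZ_S^\top$ to one vector costs only $O(kd)$. It is therefore enough to find a very good preconditioner for $M_S$.

Take $\lambda=0$ for a moment, and regress a standard Gaussian response vector on $X$. The residual vector has covariance $M$, so its restriction to any set $S$ has covariance $M_S$. We can fit $d$ such responses before the request arrives. The sample covariance of somewhat more than $k$ of the restricted residuals then approximates $M_S$ multiplicatively in every direction, however small its eigenvalues are.

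A union bound over all requests would introduce a factor $\log n$. To avoid it, we first find a *core* $C$ of $O(d^3)$ points, outside which every point has low leverage after every possible deletion. Points outside the core need no preconditioning.

**Algorithm 1: Precomputation**

1. Compute $\theta^{\rm full}$, $r$ and $Z$.
2. $C\gets\text{Screen}(X)$ (Appendix C).
3. Draw $\Xi\in\mathbb R^{n\times d}$ and $\Xi'\in\mathbb R^{d\times d}$ with independent $N(0,1)$ entries.
4. $G\gets\Xi-Z(X^\top\Xi+\sqrt\lambda\,\Xi')$.

Let $G_{J,m}$ be the submatrix of $G$ formed by the rows in $J$ and the first $m$ columns.

**Algorithm 2: SRU$(S,\varepsilon)$**

1. $q\gets4+d/(k^{\omega-1}\ln d)$ and $m\gets\lceil1024\,qk\ln d\rceil$.
2. If $m>d$, return $\theta^{\setminus S}$, computed from (2).
3. $J\gets S\cap C$, $\;P_J\gets\frac1mG_{J,m}G_{J,m}^\top$, and $P\gets\operatorname{diag}(P_J,I_{S\setminus C})$. Compute $P^{-1}$.
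4. Set $a\gets0\in\mathbb R^S$. Repeat $\lceil2\ln(1/\varepsilon)/\ln q\rceil$ times:
$$u\gets r_S-a+X_S(Z_S^\top a),\qquad a\gets a+u+P^{-1}\big(X_S(Z_S^\top u)\big).$$
5. Return $\theta^{\rm full}+Z_S^\top a$.

Our main result is the following.

**Theorem 1.** *For every dataset, Algorithm 1 takes expected time $O(nd^2)$ and stores $O(nd)$ numbers. With probability at least $1-d^{-10}$, the following holds simultaneously for all requests $S$ and all $\varepsilon\in(0,1)$. Algorithm 2 returns an $\varepsilon$-accurate answer in time*
$$O\!\left(kd\left\lceil\frac{\log(1/\varepsilon)}{\log q}\right\rceil+k^\omega\log d\right),\qquad q=4+\frac{d}{k^{\omega-1}\ln d}.$$

The proof is in Appendix A. The time is always $O(kd\log(2/\varepsilon)+k^\omega\log d)$. When $k$ is polynomially smaller than $d^{1/(\omega-1)}$, each iteration gains a power of $d$ and the logarithms disappear.

**Corollary 2.** *Fix $b,c>0$. If $k\le d^{4/5-c}$, the SRU returns a $d^{-b}$-accurate answer in time $O(kd)$. If $k\le d^{1/2-c}$, schoolbook multiplication suffices.*

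*Proof.* Take $\omega$ sufficiently close to $9/4$ in the first case, and $\omega=3$ in the second. Then $k^{\omega-1}\le d^{1-c}$. Hence $\log q=\Omega(\log d)$ and $k^\omega\log d=O(kd)$. ∎

Because one event covers all requests, a request may depend on earlier answers. A sequence of batches, with at most $d$ points in total, can be served by running the SRU on the union of the batches so far. Errors do not accumulate and nothing is recomputed offline, although $k$ is then the cumulative number of deletions.

**The sketch and the core.** Theorem 1 rests on two lemmas, proved in Appendices B and C.

**Lemma 3.** *With probability at least $1-d^{-10}$, the following holds for every nonempty $J\subseteq C$ with $M_J\succ0$ and every $m\le d$. If $8\sqrt{|J|\ln d/m}\le\delta\le1$, then*
$$(1-\delta)^2M_J\preceq\tfrac1mG_{J,m}G_{J,m}^\top\preceq(1+\delta)^2M_J.$$

**Lemma 4.** *Screen takes expected time $O(nd^2)$. Its output always satisfies $|C|\le36d^3$, and $x_i^\top A_{-S}^{-1}x_i\le1/d$ for every $i\notin C$ and every request $S$.*

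### 4.1 Outlier deletion

Outliers explain why we sketch $M$ and not $H$. For $S=\{1\}$, (1) gives $M_S=1/(1+x_1^\top A_{-S}^{-1}x_1)$, which tends to zero as $x_1$ is scaled up. An estimate of $H_S$ with fixed relative error then gives no relative accuracy for $M_S=1-H_S$. Lemma 3 controls $M_S$ itself. As a result, neither the accuracy nor the time in Theorem 1 depends on how large or how correlated the deleted points are.

### 4.2 Extension to logistic regression

In this subsection, $y_i\in\{0,1\}$ and $L^{\setminus S}$ is the ridge-regularized cross-entropy loss. Its full minimizer $\theta^{\rm full}$ is given. Izzo et al. compute a projection of the Newton step
$$\Delta_{\rm Newton}=-[\nabla^2L^{\setminus S}(\theta^{\rm full})]^{-1}\nabla L^{\setminus S}(\theta^{\rm full}).$$
Their reduction to weighted least squares, which goes back to Pregibon (1981), now yields the whole step.

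**Theorem 5.** *With the costs and success probability of Theorem 1, the SRU returns $\hat\Delta$ with $\|\hat\Delta-\Delta_{\rm Newton}\|\le\varepsilon\|\Delta_{\rm Newton}\|$, in the norm defined by $\nabla^2L^{\setminus S}(\theta^{\rm full})$.*

*Proof.* Put $h_i=1/(1+e^{-x_i^\top\theta^{\rm full}})$ and $w_i=h_i(1-h_i)>0$. Run both algorithms with $\tilde x_i=\sqrt{w_i}\,x_i$ and $\tilde r_i=(h_i-y_i)/\sqrt{w_i}$. At $\theta^{\rm full}$, the Hessian of $L^{\setminus S}$ is $\tilde A_{-S}$ and its gradient is $-\tilde X_S^\top\tilde r_S$. Appendix A shows that the update approximates $\tilde A_{-S}^{-1}\tilde X_S^\top\tilde r_S$, and it uses no property of the vector $\tilde r$. ∎

## 5 Evaluation Metrics

Theorem 1 gives worst-case bounds for both criteria used by Izzo et al.

**$L^2$ distance.** Say that $\hat\theta$ has *relative $L^2$ error $\varepsilon$* if $\|\hat\theta-\theta^{\setminus S}\|_2\le\varepsilon\|\theta^{\rm full}-\theta^{\setminus S}\|_2$. Let $\kappa$ bound the condition number of $A_{-S}$, which involves only the retained data. Comparing the two norms shows that an $(\varepsilon/\sqrt\kappa)$-accurate answer has relative $L^2$ error $\varepsilon$. So Corollary 2 also holds for relative $L^2$ error whenever $\kappa\le d^{O(1)}$. In general, $\kappa$ enters the time only through its logarithm.

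**Feature injection test.** Suppose that $\lambda>0$ and that some feature vanishes on all retained points. Its weight in $\theta^{\setminus S}$ is zero. An answer with relative $L^2$ error $\varepsilon$ therefore leaves a weight of magnitude at most $\varepsilon\|\Delta\|_2$ on it. The other features need not be sparse.

## 6 Lower Bounds

A request is only a list of indices, so a method might conceivably answer without reading $kd$ numbers. We give two results against this, and a third for logistic regression. Proofs are in Appendices D–F. We use two standard hypotheses about bounded-error algorithms.

- **OMv** (Henzinger et al., 2015). Given an $N\times N$ Boolean matrix and then $N$ vectors one at a time, one cannot output each Boolean product before the next vector arrives in total time $O(N^{3-c})$, for any $c>0$. This is the original hypothesis, not one of the hinted variants treated by Alman and Vassilevska Williams (2026).
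- **Orthogonal Vectors.** Given two families of $N$ subsets of $[p]$, one cannot decide whether a set of the first is disjoint from a set of the second in time $N^{2-c}p^{O(1)}$, for any $c>0$. This follows from the randomized Strong Exponential Time Hypothesis (Williams, 2005).

In Theorems 6 and 9, the deletion method runs in the machine model of the hypothesis and need only succeed with probability $2/3$ on each request. The instances have integer entries of logarithmic bit length.

**Theorem 6.** *Assume OMv, and fix $0<\gamma\le1$ and $c>0$. No method for ridge regression with polynomial precomputation answers all requests of size at most $k=\lfloor d^\gamma\rfloor$ with relative $L^2$ error $1/(5d^2)$ in time $O((kd)^{1-c})$. This holds even when $\kappa\le2$.*

Izzo et al. prove that the PRU is the most accurate update in a class of gradient-based updates. The next definition enlarges that class.

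**Definition 7.** An *$(N,t)$-dictionary update* fixes $N$ vectors in $\mathbb R^d$, as an arbitrary function of the dataset. It answers each request by adding a linear combination of at most $t$ of them to $\theta^{\rm full}$.

Every method in Table 1 is an $(n,k)$-dictionary update.

**Theorem 8.** *Let $0\le\varepsilon<1$ and $\mu=1-\varepsilon^2$. There is a dataset of $2d$ points on which every $(N,t)$-dictionary update with relative $L^2$ error $\varepsilon$ on all requests of size $k$ satisfies*
$$t\ge\frac{\mu k}{16}\cdot\frac{\ln\big(\mu^2d/(700k)\big)}{\ln(5N)}.$$

Thus for $k\le d^{1-c}$ and $N\le d^{O(1)}$, even error $0.99$ requires $\Omega(k)$ vector operations in $\mathbb R^d$. In the range of Corollary 2, the entire SRU costs as much as $O(k)$ such operations.

Finally, the Newton step in Theorem 5 cannot be replaced by the true change.

**Theorem 9.** *Assume the Orthogonal Vectors hypothesis, and fix $0\le\varepsilon<1$ and $c>0$. No method for logistic regression with $\lambda=1$ and polynomial precomputation answers all requests with relative $L^2$ error $\varepsilon$ in time $n^{1-c}d^{O(1)}$.*

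The hard instances have features of polynomially large norm. There is no conflict with guarantees for Newton's method on well-behaved data.

## 7 Related Work

The closest results are those of Section 3. Guo et al. (2020) certify deletion by a Newton step, and Shang et al. (2026) analyze sequences of Newton–CG steps under a Gaussian design. Rubinstein and Hopkins (2025) motivate their additive estimator by the cost of the Newton step for a group. Theorem 5 closes that gap in asymptotic running time in the range of Corollary 2. Gunn (2026) sketches general learning algorithms under a stability assumption, with overhead polynomial in $1/\varepsilon$.

Güttel et al. (2024) treat general low-rank changes to least squares problems, in time that grows with $n$. Jiang, Peng and Weinstein (2023) prove a $d^{2-o(1)}$ OMv lower bound for dynamic regression. Their reduction inserts rows that are unknown in advance, so it does not cover our setting. Backurs, Indyk and Schmidt (2017) prove fine-grained hardness for training kernel methods and neural networks.

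Our tools have well-known origins. Preconditioning with a sketch is due to Rokhlin and Tygert (2008). Fitting noise to probe a hat matrix appears in Girard (1989), and step 4 of Algorithm 1 is a form of sampling by perturbation (Papandreou and Yuille, 2010). Random projections were used for leverages by Spielman and Srivastava (2011), and for leave-one-out estimation by Kline, Saggio and Sølvsten (2020). Lemma 3 uses the union bound familiar from restricted isometries (Candès and Tao, 2005). Lemma 4 combines the exchangeability argument of Cohen et al. (2015) with the use of many disjoint certificates, as in Koutis and Xu (2016). The block splitting in our reductions is standard (Henzinger et al., 2015). What we add is a single linear-size preconditioner for all deletion requests, the resulting $O(kd)$ bound, and the lower bounds.

## 8 Conclusion

Up to $d^{4/5-c}$ arbitrary points can be deleted from a linear model, to high accuracy and with linear storage, in the time needed to read them. We do not know whether the $k^\omega$ term can be removed for larger batches. Our analysis is asymptotic and in exact arithmetic: the constants are not tuned, and we report no experiments. As with the PRU, the guarantee concerns the published parameters. The precomputed state still depends on the deleted points, and erasing that dependence cheaply is a separate problem.

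## Appendix A. Proof of Theorem 1

Steps 1, 3 and 4 of Algorithm 1 take time $O(nd^2)$, and Lemma 4 covers step 2. The matrices $X$, $Z$ and $G$ have $nd$ entries each.

Assume the event of Lemma 3, and fix any request $S$. If $m>d$, the answer is exact. So in Steps 1 and 2 suppose $m\le d$, and put $\eta=q^{-1/2}\le1/2$.

**Step 1: The preconditioner.** We show that
$$(1-\eta)P\preceq M_S\preceq(1+\eta)P. \tag{3}$$
Let $K=S\setminus C$, and write
$$M_S=\begin{pmatrix}M_J&F\\F^\top&M_K\end{pmatrix}.$$
If $J$ or $K$ is empty, omit the corresponding blocks below.

The matrix $M_J$ is a principal submatrix of $M_S\succ0$, and $m\ge1024k\ln d/\eta^2$. So Lemma 3 applies with $\delta=\eta/4\le1/8$. In particular $P_J\succ0$. In this range of $\delta$ we have $(1+\delta)^{-2}\ge1-2\delta$ and $(1-\delta)^{-2}\le1+3\delta$. Therefore
$$\|P_J^{-1/2}M_JP_J^{-1/2}-I\|\le3\eta/4,\qquad P_J^{-1}\preceq2M_J^{-1}. \tag{4}$$

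Put $\beta=k/d$. From $m\le d$ we get $\beta\le\eta^2/(1024\ln2)\le\eta^2/700$. By Lemma 4, the positive semidefinite matrix $X_KA_{-S}^{-1}X_K^\top$ has trace at most $\beta$. By the third identity in (1), the $K$-block of $M_S^{-1}$ is then at most $(1+\beta)I$. That block is the inverse of the Schur complement of $M_J$, so
$$(1-\beta)I\preceq M_K-F^\top M_J^{-1}F\preceq M_K\preceq I.$$
It follows that $\|M_K-I\|\le\beta$ and $F^\top M_J^{-1}F\preceq\beta I$. With (4), the latter gives $\|P_J^{-1/2}F\|\le\sqrt{2\beta}$. Bounding the diagonal and off-diagonal blocks separately,
$$\|P^{-1/2}M_SP^{-1/2}-I\|\le\max\{3\eta/4,\beta\}+\sqrt{2\beta}\le\eta .$$
This proves (3).

**Step 2: Convergence.** Inverting (3) gives $(1-\eta)M_S^{-1}\preceq P^{-1}\preceq(1+\eta)M_S^{-1}$. For the analysis only, define $B=A^{-1}+Z_S^\top P^{-1}Z_S$. The second identity in (1) gives
$$(1-\eta)A_{-S}^{-1}\preceq B\preceq(1+\eta)A_{-S}^{-1}.$$
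Hence $\|I-A_{-S}^{1/2}BA_{-S}^{1/2}\|\le\eta$, which means that
$$\|(I-BA_{-S})v\|_S\le\eta\|v\|_S\quad\text{for all }v. \tag{5}$$

Let $a_t$ be the value of $a$ after $t$ iterations. Put $u_t=r_S-M_Sa_t$ and $v_t=\Delta-Z_S^\top a_t$, where $\Delta=A_{-S}^{-1}X_S^\top r_S$. The first identity in (1) gives $A_{-S}v_t=X_S^\top u_t$. The update rule therefore yields
$$Z_S^\top(a_{t+1}-a_t)=Z_S^\top(u_t+P^{-1}H_Su_t)=BX_S^\top u_t=BA_{-S}v_t.$$
Thus $v_{t+1}=(I-BA_{-S})v_t$. Since $v_0=\Delta$, (5) gives $\|v_t\|_S\le q^{-t/2}\|\Delta\|_S$. After the prescribed number of iterations, this is at most $\varepsilon\|\Delta\|_S$.

**Step 3: Computational cost.** We have $m\ge k$ and
$$mk^{\omega-1}=O(qk^\omega\log d)=O(kd+k^\omega\log d).$$
If $m\le d$, forming $P_J$ takes $\lceil m/k\rceil$ products of size at most $k\times k$, for a total of $O(mk^{\omega-1})$. Inverting $P$ costs $O(k^\omega)$. Each iteration, and the final output, costs $O(kd+k^2)=O(kd)$.

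If $m>d$, forming $H_S$ in the same way and evaluating (2) costs $O(dk^{\omega-1})=O(mk^{\omega-1})$. Both cases obey the stated bound. ∎

## Appendix B. Proof of Lemma 3

We have $G=M\Xi-\sqrt\lambda Z\Xi'$. Since $H^2+\lambda ZZ^\top=ZAZ^\top=H$, the columns of $G$ are independent centered Gaussians with covariance
$$M^2+\lambda ZZ^\top=I-2H+H=M.$$
They are independent of $C$, so we condition on $C$.

Fix $J\subseteq C$ of size $j$ with $M_J\succ0$, and fix $m$ with $j\le m\le d$. (For $m<j$ the claim is vacuous.) Then $\Gamma=M_J^{-1/2}G_{J,m}$ is a $j\times m$ matrix of independent standard Gaussians. By Davidson and Szarek (2001, Theorem II.13), all its singular values lie within $\sqrt j+t$ of $\sqrt m$, except with probability at most $2e^{-t^2/2}$.

Take $t=\sqrt{44j\ln d}$. Since $d\ge2$, we have $\sqrt j+t\le8\sqrt{j\ln d}$. So the asserted inequalities hold for this pair $(J,m)$, except with probability at most $2d^{-22j}$. As $|C|\le36d^3\le d^9$, the total failure probability is at most
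$$\sum_{j\ge1}d\cdot d^{9j}\cdot2d^{-22j}\le4d^{-12}\le d^{-10}.\qquad∎$$

## Appendix C. Screening and proof of Lemma 4

Write $B^+$ for the pseudoinverse. We use a standard consequence of Cauchy–Schwarz: for $B\succeq0$ and $c>0$,
$$xx^\top\preceq cB\iff x\in\operatorname{range}(B)\ \text{ and }\ x^\top B^+x\le c. \tag{6}$$

**Algorithm 3: Screen$(X)$.** Start with $C=[n]$. While $|C|>36d^3$, do the following, and then return $C$.

1. Draw, uniformly at random, $3d$ disjoint groups $I_1,\dots,I_{3d}\subseteq C$, each of size $s=12d^2$.
2. Compute $B_g=\sum_{i\in I_g}x_ix_i^\top$, $\;W=\sum_gB_g^+$, and $\Pi=\sum_g(I-B_gB_g^+)$.
3. Remove from $C$ every $i$ with $\Pi x_i=0$ and $x_i^\top Wx_i\le3d$.

**Correctness.** Suppose $i$ is removed in some round, and let $S$ be any request. Since $\Pi$ is a sum of orthogonal projections, $\Pi x_i=0$ puts $x_i$ in the range of every $B_g$ of that round. Since $|S|\le d$, there is a set $\mathcal G$ of $2d$ groups disjoint from $S$, and $\sum_{g\in\mathcal G}B_g\preceq A_{-S}$. For any $v$, two applications of Cauchy–Schwarz give
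$$2d\,|x_i^\top v|\le\sum_{g\in\mathcal G}\sqrt{x_i^\top B_g^+x_i}\,\sqrt{v^\top B_gv}\le\sqrt{3d}\,\|v\|_S.$$
Taking $v=A_{-S}^{-1}x_i$ yields $x_i^\top A_{-S}^{-1}x_i\le3/(4d)$.

**Running time.** Fix a round, and condition on the current $C$. Call $i\in C$ *bad for $g$* if $x_ix_i^\top\not\preceq B_g$. By (6), a point that is bad for no group is removed. Members of $I_g$ are never bad for $g$.

Let $i$ be uniform in $C\setminus I_g$, and put $U=I_g\cup\{i\}$ and $B_U=B_g+x_ix_i^\top$. Given $U$, the index $i$ is uniform in $U$. Since $\sum_{j\in U}x_j^\top B_U^+x_j=\operatorname{rank}B_U\le d$, at most $2d$ terms of this sum exceed $1/2$. If $x_i^\top B_U^+x_i\le1/2$, then (6) gives $x_ix_i^\top\preceq B_U/2$, that is, $x_ix_i^\top\preceq B_g$. So $i$ is bad for $g$ with probability at most $2d/(s+1)$.

Summing over the groups, the expected number of survivors is at most $|C|\cdot6d^2/s=|C|/2$. The expected sum of $|C|$ over all rounds is therefore at most $2n$. A round costs $O(d^5+|C|d^2)=O(|C|d^2)$, so the expected total time is $O(nd^2)$. ∎

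## Appendix D. Proof of Theorem 6

Let $B\in\{0,1\}^{d\times k}$ have columns $b_j$. Use the points $(b_j,1)$ and $(b_j,-1)$ for $j\le k$, padded with zero points to $n=2d$, and take $\lambda=10d^4$. Then $\theta^{\rm full}=0$.

Given a nonzero $v\in\{0,1\}^k$, delete $(b_j,-1)$ for each $j$ with $v_j=1$. Then $\theta^{\setminus S}=(\lambda I+E)^{-1}Bv$, where $E=\sum_{i\notin S}x_ix_i^\top$ satisfies $0\preceq E\preceq2d^2I$. In particular $\kappa\le2$. Since $\|Bv\|_2\le d^2$, an answer with relative $L^2$ error $1/(5d^2)$ satisfies
$$\|\lambda\hat\theta-Bv\|_2\le\Big(\frac1{5d^2}+\frac{2d^2}\lambda\Big)\|Bv\|_2\le\frac25.$$
Comparing each entry of $\lambda\hat\theta$ with $1/2$ gives the Boolean product of $B$ and $v$.

Now cut an $N\times N$ matrix into $O(N^2/(kd))$ blocks of shape $d\times k$, where $d=\lceil N^\alpha\rceil$. For a small enough constant $\alpha>0$, precomputation for all blocks takes time $O(N^{2.5})$. Each online vector then costs
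$$O\Big(\frac{N^2}{kd}\big((kd)^{1-c}+d\big)\Big)=N^{2-\Omega(1)}.$$
Taking majorities over $O(\log N)$ independent copies makes all answers correct with probability at least $2/3$. This contradicts OMv. ∎

## Appendix E. Proof of Theorem 8

We may assume $700k<\mu^2d$, since otherwise the bound is vacuous. Take $\lambda=0$ and the points $(e_j,1)$ and $(e_j,-1)$ for $j\in[d]$. Then $\theta^{\rm full}=0$. Deleting $(e_j,-1)$ for all $j$ in a $k$-set $U$ gives the model $\mathbf 1_U$.

Every answer lies in one of at most $N^t$ subspaces of dimension at most $t$. The unit sphere of each has a $\frac12$-net of size at most $5^t$. Let $\mathcal N$ be the union of these nets, so that $|\mathcal N|\le(5N)^t$.

If a subspace contains a point within $\varepsilon\sqrt k$ of $\mathbf 1_U$, then the projection of $\mathbf 1_U$ onto it has norm at least $\sqrt{\mu k}$. Hence for every $U$ there is $u\in\mathcal N$ with
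$$u^\top\mathbf 1_U\ge\tfrac12\sqrt{\mu k}. \tag{7}$$

Fix a unit vector $u$, and let $J=\{j:|u_j|>\frac14\sqrt{\mu/k}\}$. Then $|J|\le16k/\mu$. Coordinates outside $J$ contribute at most $\frac14\sqrt{\mu k}$ to $u^\top\mathbf 1_U$, and those in $J$ contribute at most $\sqrt{|U\cap J|}$. So (7) forces $|U\cap J|\ge s:=\lceil\mu k/16\rceil$. For a uniformly random $U$, this has probability at most
$$\binom{|J|}s\Big(\frac kd\Big)^s\le\Big(\frac{e|J|k}{sd}\Big)^s\le\Big(\frac{700k}{\mu^2d}\Big)^{\mu k/16}.$$
A union bound over $\mathcal N$ gives $1\le(5N)^t\big(700k/(\mu^2d)\big)^{\mu k/16}$. Taking logarithms completes the proof. ∎

## Appendix F. Proof of Theorem 9

**The dataset.** Let $b_1,\dots,b_\ell$ be subsets of $[p]$, identified with their indicator vectors. Put $d=p+1$ and index coordinates by $0,\dots,p$, so each $b_i$ has zeroth coordinate $0$. Set
$$n=\ell+3p+1,\qquad\Lambda=\lceil2400/(1-\varepsilon)\rceil,\qquad R=\Lambda nd^3.$$
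All labels are $1$, so a point $x$ contributes $\phi(x^\top\theta)$ to the loss, where $\phi(s)=\ln(1+e^{-s})$. The feature vectors are $e_0$ and the following *large* points:
$$R(b_i-e_0)\quad(i\le\ell),\qquad -Re_j,\quad R(e_0+e_j),\quad R(3e_0-e_j)\quad(1\le j\le p).$$
For $Q\subseteq[p]$, let $\theta^Q$ be the minimizer after deleting the points $-Re_j$ with $j\in Q$. Thus $\theta^\emptyset=\theta^{\rm full}$. Put $\xi=4/(\Lambda d)$.

**Case 1: some $b_i$ is disjoint from $Q$.** We claim that $\|\theta^Q\|_2\le\xi$. Write $\theta=\theta^Q$. Its loss is at most the loss at $0$, which is below $n$. All terms of the loss are nonnegative, and $\phi(s)\ge-s$. So every retained large point $Rv$ satisfies $v^\top\theta\ge-\rho$, where $\rho=n/R$.

The points $-Re_j$ with $j\in b_i$ are retained, so $\theta_j\le\rho$ for these $j$. Hence $\theta_0\le b_i^\top\theta+\rho\le d\rho$. The last two families of points give
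$$-\theta_0-\rho\le\theta_j\le3\theta_0+\rho\qquad(1\le j\le p).$$
Therefore $\theta_0\ge-\rho/2$ and $\|\theta\|_\infty\le4d\rho$, so $\|\theta\|_2\le4d^2\rho=\xi$. Taking $Q=\emptyset$ shows that $\|\theta^{\rm full}\|_2\le\xi$.

**Case 2: every $b_i$ meets $Q$.** We claim that $\|\theta^Q\|_2\ge1/(48d)$. Define $w$ by $w_0=1$, $w_j=2$ for $j\in Q$, and $w_j=-1/(2p)$ for the other $j$. Then $\|w\|_2^2\le4d$, and every retained large point $Rv$ has $v^\top w\ge1/(2d)$.

Put $s=1/(12d)$. We use $\phi(s)\le\ln2-s/2+s^2/8$ for the point $e_0$, and $\phi(z)\le1/z$ for $z>0$ for the large points. The loss at $sw$ is then at most
$$\ln2-\frac s2+\frac{s^2}8+2ds^2+\frac{2dn}{Rs}\le\ln2-\frac1{48d}+\frac{24}{\Lambda d}\le\ln2-\frac1{96d}.$$
The loss at $\theta^Q$ is at least $\phi(\theta^Q_0)\ge\ln2-\theta_0^Q/2$, by convexity. So $\theta^Q_0\ge1/(48d)$.

**Distinguishing the cases.** Let $\hat\theta$ have relative $L^2$ error $\varepsilon$. In Case 1, $\|\hat\theta\|_2\le3\xi$. In Case 2,
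$$\|\hat\theta\|_2\ge(1-\varepsilon)\|\theta^Q\|_2-\xi\ge\frac{50}{\Lambda d}-\xi>11\xi.$$
One request of size less than $d$ therefore decides whether a nonempty $Q$ is disjoint from some $b_i$. An empty $Q$ needs no request.

**The reduction.** Suppose precomputation takes time $O((nd)^a)$ with $a\ge1$, and assume without loss of generality that $c<1$. Given two families of $N$ sets, split the first into groups of size at most $\ell=\lceil N^{1/(2a)}\rceil$. Build the dataset above for each group. Precomputation takes total time $N^{3/2}p^{O(1)}$. Querying every group with every set of the second family takes time
$$N\cdot\frac N\ell\cdot\ell^{1-c}p^{O(1)}=N^{2-c/(2a)}p^{O(1)}.$$
After each request we undo its changes to memory, which costs no more than the request did. Taking majorities over $O(\log N)$ independent copies makes all answers correct with probability at least $2/3$. This contradicts the Orthogonal Vectors hypothesis. ∎
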